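\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\title{Clipped Gradient Methods under Heavy-Tailed Noise:\\ A Short Proof of the Refined Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping is the usual remedy when gradient noise has only a finite $p$-th moment, $p\in(1,2]$. For nonsmooth convex and strongly convex problems, \citet{liu2026a} proved high-probability rates for Clipped Stochastic Gradient Descent (Clipped SGD) that improve with the generalized effective dimension of the noise. We give a short, self-contained proof of both theorems, for the same algorithm and parameters and with every term of the rates preserved. The proof follows the square root of the usual potential. One pointwise inequality bounds the exponential moment of its increments, and Markov's inequality finishes the argument. We need no bias--variance decomposition, covariance estimate, Freedman inequality, running maximum, stopping time or union bound. The two cases differ only in a choice of weights, and the refined in-expectation rates follow from the same analysis.
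\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) is classically analyzed under noise of finite variance. A weaker model bounds only the $p$-th moment of the noise norm, by $\sigma_l^p$ for some $p\in(1,2]$. To obtain high-probability guarantees in this model, one replaces each stochastic gradient $g$ by $\clip_\tau(g)\triangleq\min\{1,\tau/\|g\|\}\,g$. The resulting method is Clipped SGD.

\citet{liu2026a} showed that this method benefits from a second noise parameter, a bound $\sigma_s^p$ on the $p$-th moment in each fixed direction. Write $\deff=\sigma_l^2/\sigma_s^2$. After $T$ steps and with failure probability $\delta$, the dominant terms of Liu's rates for large $T$ and small $\delta$ are
\[
\sigma_l\,\deff^{-\frac1{2p}}\ln^{1-\frac1p}(1/\delta)\,T^{\frac1p-1}
\qquad\text{and}\qquad
\sigma_l^2\,\deff^{-\frac1p}\ln^{2-\frac2p}(1/\delta)\,T^{\frac2p-2}
\]
for convex and strongly convex objectives, respectively. The proof splits the clipping error into a bias and a centered part and establishes four estimates for them. It controls the iterates through a running maximum, Abel summation and an induction. It then applies the maximal inequality of \citet{freedman1975} three times. The last two stages are carried out separately for the two function classes.

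This paper proves the same theorems from two observations. First, the square root of the usual potential, shifted by a constant, has increments that can be bounded without any control on the distance to the optimum. Second, the exponential moment of such an increment can be estimated directly, in a few lines, without centering the clipping error. The only probabilistic tools we use are the tower property and the inequalities of H\"older and Markov. The rates and parameter choices are Liu's, and our contribution is the proof.

\subsection{Related Work}

\textbf{High-probability rates.} \citet{liuzhou2023} analyze nonsmooth problems under the norm moment alone. \citet{das2024} obtain a dependence on the effective dimension for $p=2$ by iterative refinement, and \citet{liu2026a} simplifies and extends their result. Three later works are close to ours in subject. \citet{liu2026b} reaches the same refined rates for the last iterate, with other stepsizes, by refining the induction method. \citet{jiang2026} treat the last iterate under the norm moment alone, using a bias--variance decomposition, stopping times and Freedman's inequality. \citet{zhang2026} improve the confidence term with a different algorithm whose internal computation is unrestricted.

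\textbf{Proof techniques.} The closest argument we know is that of \citet{nguyen2023}, who build one exponential supermartingale for a clipped method. They still decompose the clipping error, and they use trajectory-dependent weights, Ville's inequality and an induction. Exponentiating a process with controlled increments is the drift method of \citet{hajek1982}, which \citet{law2022} apply to stochastic approximation. Exponentials of an unsquared or smoothed norm are familiar from martingale inequalities \citep{pinelis1994} and from Langevin algorithms \citep{brosse2019}. Comparing the exponential of a truncated variable pointwise with the untruncated variable is an idea of \citet{catoni2012}; see \citet{catoni2018} for norm truncation. The use of H\"older's inequality to obtain the product $\sigma_s\sigma_l^{p-1}$ is taken from \citet{liu2026a}. No result of these papers is used as a black box.

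\section{Preliminary}

\textbf{Notation.} The norm is Euclidean, $[T]\triangleq\{1,\dots,T\}$, and $\nabla f(x)$ is a subgradient of $f$ at $x$. The symbol $\cO$ hides absolute constants only.

The goal is to minimize $F\triangleq f+r$ over a nonempty closed convex set $\X\subseteq\R^d$, which may be unbounded. The setting is that of \citet{liu2026a}.

\begin{assumption}\label{a:min}
$F$ attains its minimum $F_\star$ over $\X$ at a point $x_\star$.
\end{assumption}

\begin{assumption}\label{a:cvx}
The functions $f,r:\R^d\to\R$ are convex, and $r$ has strong convexity modulus $\mu\ge0$ on $\X$.
\end{assumption}

\begin{assumption}\label{a:lip}
For some $G>0$, we have $\|\nabla f(x)\|\le G$ at every $x\in\X$.
\end{assumption}

\begin{assumption}\label{a:noise}
At $x\in\X$, the oracle draws a sample $\xi$ and returns $g(x,\xi)$. For a fixed $p\in(1,2]$, the noise $\zeta=g(x,\xi)-\nabla f(x)$ satisfies
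\begin{equation}\label{eq:noise}
\E\zeta=0,\qquad \E\|\zeta\|^p\le\sigma_l^p,\qquad
\E|\langle y,\zeta\rangle|^p\le\sigma_s^p\quad\text{whenever }\|y\|\le1.
\end{equation}
Here either $0<\sigma_s\le\sigma_l$, or $\sigma_s=\sigma_l=0$ (the noiseless case).
\end{assumption}

The generalized effective dimension is $\deff\triangleq\sigma_l^2/\sigma_s^2$, with $\deff\triangleq0$ in the noiseless case.

\section{Clipped Stochastic Gradient Descent}

The method starts from $x_1\in\X$ and uses deterministic stepsizes $\eta_t>0$ and thresholds $\tau_t>0$. With independent samples $\xi_1,\dots,\xi_T$, it computes
\[
g_t^{\mathrm c}=\clip_{\tau_t}\big(g(x_t,\xi_t)\big),\qquad
x_{t+1}=\operatorname*{argmin}_{x\in\X}\Big\{r(x)+\langle g_t^{\mathrm c},x\rangle+\frac{\|x-x_t\|^2}{2\eta_t}\Big\},\qquad t\in[T].
\]
We write $D\triangleq\|x_1-x_\star\|$ and call $z_t\triangleq g_t^{\mathrm c}-\nabla f(x_t)$ the clipping error. The symbol $\E_{t-1}$ denotes expectation given $\xi_1,\dots,\xi_{t-1}$.

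\section{Refined High-Probability Rates}

Given $T$ and a number $\ell$, define
\begin{equation}\label{eq:par}
\begin{gathered}
\varphi_\star\triangleq\max\big\{\sqrt{\deff}\,\ell,\ \deff\mathbf 1[p<2]\big\},\qquad
\varphi\triangleq\min\Big\{\varphi_\star,\ \sqrt{\varphi_\star T\big(\tfrac{\sigma_l}{2G}\big)^p}\Big\},\\
\tau_\star\triangleq\sigma_l\varphi_\star^{-1/p},\qquad
\theta_n\triangleq\max\big\{2G,\ \tau_\star n^{1/p}\big\},\\
S\triangleq\sigma_s^{\frac2p-1}\sigma_l^{2-\frac2p}+\sigma_s^{\frac1p}\sigma_l^{1-\frac1p}\ell^{1-\frac1p},\qquad
H\triangleq\max\big\{(\varphi+\ell)G,\ G\sqrt T,\ ST^{1/p}\big\},
\end{gathered}
\end{equation}
with $\tau_\star\triangleq0$ in the noiseless case. For $\ell=\ln\frac3\delta$, the quantities $\varphi_\star$, $\varphi$ and $\tau_\star$ are exactly those of \citet{liu2026a}, and $D/H$ is the stepsize called $\eta_\star$ there.

\subsection{General Convex Case}

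Let $\bar x^{\mathrm{cvx}}_{T+1}\triangleq\frac1T\sum_{t=1}^Tx_{t+1}$. In this case we take $D>0$, so that the stepsize is positive.

\begin{theorem}[Theorems 1 and 10 of \citealp{liu2026a}]\label{thm:cvx}
Let Assumptions \ref{a:min}--\ref{a:noise} hold with $\mu=0$. Fix $T\ge1$ and $\delta\in(0,1]$, put $\ell=\ln\frac3\delta$, and run Clipped SGD with $\eta_t=D/H$ and $\tau_t=\theta_T$. With probability at least $1-\delta$,
\[
F(\bar x^{\mathrm{cvx}}_{T+1})-F_\star\le\frac{648\,DH}{T}
=\cO\left(\frac{(\varphi+\ell)GD}{T}+\frac{GD}{\sqrt T}+\frac{SD}{T^{1-\frac1p}}\right).
\]
\end{theorem}

\subsection{Strongly Convex Case}

Let $\bar x^{\mathrm{str}}_{T+1}$ be the average of the points $x_{t+1}$, $t\in[T]$, with weights proportional to $(t+4)(t+5)$. The stepsizes and thresholds below do not depend on $T$.

\begin{theorem}[Theorems 2 and 14 of \citealp{liu2026a}]\label{thm:str}
Let Assumptions \ref{a:min}--\ref{a:noise} hold with $\mu>0$. Fix $T\ge1$ and $\delta\in(0,1]$, put $\ell=\ln\frac3\delta$, and run Clipped SGD with $\eta_t=\frac6{\mu t}$ and $\tau_t=\theta_t$. With probability at least $1-\delta$,
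\[
F(\bar x^{\mathrm{str}}_{T+1})-F_\star+\mu\|x_{T+1}-x_\star\|^2
=\cO\left(\frac{\mu D^2}{T^3}+\frac{(\varphi^2+\ell^2)G^2}{\mu T^2}+\frac{G^2}{\mu T}+\frac{S^2}{\mu T^{2-\frac2p}}\right).
\]
\end{theorem}

\section{Proof Outline and New Insights}

Choose deterministic weights with $w_1=1$ and $0<w_{t+1}\le(1+\mu\eta_t)w_t$, and set
\begin{equation}\label{eq:P}
\gamma_t\triangleq\eta_t\sqrt{w_t},\qquad
P_t\triangleq w_t\|x_t-x_\star\|^2+2\sum_{j<t}w_j\eta_j\big(F(x_{j+1})-F_\star\big).
\end{equation}
The standard analysis of a proximal step, recalled in Appendix \ref{app:analysis}, gives
\begin{equation}\label{eq:descent}
P_{t+1}-P_t\le2w_t\eta_t\langle x_\star-x_t,z_t\rangle+2\gamma_t^2\big(\|z_t\|^2+4G^2\big).
\end{equation}
There are two obstacles to summing this inequality. The vector $x_\star-x_t$ is not bounded in advance, and $z_t$ is not centered.

\textbf{Taking a square root.} For a constant $c>0$, let $R_t\triangleq\sqrt{c^2+P_t}$. Since $2R_t(R_{t+1}-R_t)\le R_{t+1}^2-R_t^2$ and $R_t\ge c$, dividing \eqref{eq:descent} by $2R_t$ yields
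\begin{equation}\label{eq:root}
R_{t+1}-R_t\le\gamma_t\Big[\langle y_t,z_t\rangle+\frac{\gamma_t}{c}\big(\|z_t\|^2+4G^2\big)\Big],
\qquad y_t\triangleq\frac{\sqrt{w_t}\,(x_\star-x_t)}{R_t}.
\end{equation}
The vector $y_t$ is determined by $\xi_1,\dots,\xi_{t-1}$. The function gaps in $P_t$ are nonnegative, so $\|y_t\|\le1$ on every trajectory. This removes the first obstacle. Because the gaps stay under the root, a bound on the single variable $R_{T+1}$ will give the rates.

\textbf{Leaving the error uncentered.} The next lemma treats the whole bracket in \eqref{eq:root} at once. Put
\[
b(\tau)\triangleq\sigma_s(\sigma_l/\tau)^{p-1}+G(\sigma_l/\tau)^p,\qquad
v(\tau)\triangleq G^2+\sigma_l^p\tau^{2-p}.
\]

\begin{lemma}\label{lem:clip}
Let $\zeta$ satisfy \eqref{eq:noise}. Fix $\tau\ge2G$ and vectors $a,y$ with $\|a\|\le G$ and $\|y\|\le1$, and put $z=\clip_\tau(a+\zeta)-a$. If $0\le\lambda\le\frac1{3\tau}$ and $0\le\kappa\le\frac2{3\tau}$, then
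\[
\E\exp\Big(\lambda\big[\langle y,z\rangle+\kappa(\|z\|^2+4G^2)\big]\Big)
\le\exp\Big(\lambda\big[8b(\tau)+18\kappa v(\tau)\big]\Big).
\]
\end{lemma}

The reason is that the second-order term of the exponential and the change caused by clipping obey the same kind of pointwise bound. One use of H\"older's inequality therefore pays for both, and no covariance estimate is needed. Multiplying these bounds over $t$ and applying Markov's inequality gives the following result.

\begin{lemma}\label{lem:tail}
Let Assumptions \ref{a:min}--\ref{a:noise} hold, let $2G\le\tau_t<\infty$ for $t\in[T]$, and take $w_t,\gamma_t,P_t$ as above. Define
\[
L\triangleq\max_{t\in[T]}\gamma_t\tau_t,\qquad
B\triangleq\sum_{t=1}^T\gamma_tb(\tau_t),\qquad
V\triangleq\Big(\sum_{t=1}^T\gamma_t^2v(\tau_t)\Big)^{1/2}.
\]
For every $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
\sqrt{P_{T+1}}\le D+8B+9V+3L\ln\tfrac3\delta .
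\]
\end{lemma}

Both theorems follow by substituting the parameters. The table shows what replaces each part of the original proof.

\begin{center}
\small
\begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.26\textwidth}}
\hline
Task & \citet{liu2026a} & This paper\\
\hline
Clipping error & Bounds on range, variance, covariance and bias (Theorem 9 there) & Lemma \ref{lem:clip}\\
Unbounded iterates & Running maximum, Abel summation and induction (Lemmas 4, 13, 14 there) & Inequality \eqref{eq:root}\\
Concentration & Three uses of Freedman's inequality and a union bound (Lemmas 6, 10, 11 there) & Markov's inequality, once\\
Strong convexity & A second analysis (Lemmas 7, 9 there) & Another choice of $w_t$\\
\hline
\end{tabular}
\end{center}

\section{Extension to In-Expectation Convergence}

Liu's parameters for convergence in expectation are obtained by putting $\ell=0$ in \eqref{eq:par}. For $p=2$ this is read as $\tau_\star=\infty$, meaning that nothing is clipped.

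\begin{theorem}[Theorems 3 and 4 of \citealp{liu2026a}]\label{thm:ex}
Let Assumptions \ref{a:min}--\ref{a:noise} hold, fix $T\ge1$, and put $\ell=0$. If $\mu=0$, $\eta_t=D/H$ and $\tau_t=\theta_T$, then
\[
\E\big[F(\bar x^{\mathrm{cvx}}_{T+1})-F_\star\big]=\cO\left(\frac{DH}{T}\right).
\]
If $\mu>0$, $\eta_t=\frac6{\mu t}$ and $\tau_t=\theta_t$, then
\[
\E\big[F(\bar x^{\mathrm{str}}_{T+1})-F_\star+\mu\|x_{T+1}-x_\star\|^2\big]
=\cO\left(\frac{\mu D^2}{T^3}+\frac{H^2}{\mu T^2}\right).
\]
\end{theorem}

\section{Conclusion and Future Work}

The refined high-probability rates of Clipped SGD reduce to one Chernoff bound for the square root of the usual potential. We have not revisited the lower bounds of \citet{liu2026a} or the stabilized variant of the algorithm, which are separate results. It would be useful to find an equally short argument for smooth objectives, where the gradient norm is not bounded in advance.

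\appendix

\section{An Exponential Bound for the Clipping Error}

\begin{proof}[Proof of Lemma \ref{lem:clip}]
Put
\[
m=\min\{1,2\|\zeta\|/\tau\},\qquad u=\langle y,\zeta\rangle,\qquad Y=\langle y,z\rangle+\kappa\|z\|^2.
\]
If $m<1$, then $\|a+\zeta\|\le\tau$, so $z=\zeta$. If $m=1$, we use $\|z\|\le\tau+G$ and the fact that $z-\zeta=-h(a+\zeta)$ for some $h\in[0,1]$. In both cases,
\[
\|z\|\le\tfrac32\tau m,\qquad |\langle y,z\rangle-u|\le m|u|+Gm^2 .
\]
The first bound gives $\kappa\|z\|\le1$, hence $\lambda|Y|\le2\lambda\|z\|\le m\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
\begin{align*}
e^{\lambda Y}&\le1+\lambda\big(Y+m|Y|\big)\\
&\le1+\lambda\big(u+m|u|+2|Y-u|\big)\\
&\le1+\lambda\Big(u+3m|u|+\big(2G+\tfrac92\kappa\tau^2\big)m^2\Big).
\end{align*}
Now $\E u=0$. Using $m^2\le m^p$, $m\le m^{p-1}$ and H\"older's inequality, we also have
\[
\E m^2\le4(\sigma_l/\tau)^p,\qquad
\E\big[m|u|\big]\le(2/\tau)^{p-1}\,\E\big[|u|\,\|\zeta\|^{p-1}\big]\le2\sigma_s(\sigma_l/\tau)^{p-1}.
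\]
Thus $\E e^{\lambda Y}\le1+\lambda\big(8b(\tau)+18\kappa\sigma_l^p\tau^{2-p}\big)$. Apply $1+s\le e^s$ and multiply by $e^{4\lambda\kappa G^2}$.
\end{proof}

\begin{remark}
This proof uses only that a vector of norm at most $\tau$ is left unchanged, while a longer one is scaled by a factor in $[0,1]$ to norm at most $\tau$. All our results therefore also hold if gradients of norm greater than $\tau_t$ are replaced by zero.
\end{remark}

\section{Proofs of the Theorems}

One calculation with the parameters \eqref{eq:par} serves all cases.

\begin{lemma}\label{lem:par}
If $\ell\ge1$ and $n\in[T]$, then $\ell\theta_n\le2H$, $\ n\,b(\theta_n)\le2H$ and $n\,v(\theta_n)\le2H^2$.
\end{lemma}

\begin{proof}
In the noiseless case $\theta_n=2G$, $b=0$ and $v=G^2$, so the claims hold. Otherwise let $k=\sigma_l/\sigma_s=\sqrt{\deff}$, so that $S=\sigma_s(k^2)^{1-1/p}+\sigma_s(k\ell)^{1-1/p}$. Since $k\ell\le\varphi_\star\le\max\{k\ell,k^2\}$,
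\[
\ell\tau_\star=\sigma_sk\ell\,\varphi_\star^{-1/p}\le\sigma_s\varphi_\star^{1-1/p}\le S.
\]
This proves the first claim. A minimum of two numbers is at most their geometric mean, so
\[
q\triangleq n(\sigma_l/\theta_n)^p=\min\Big\{\varphi_\star,\ n\big(\tfrac{\sigma_l}{2G}\big)^p\Big\}\le\varphi\le\varphi_\star .
\]
Hence $n\,b(\theta_n)=\sigma_sq^{1-1/p}n^{1/p}+Gq\le ST^{1/p}+G\varphi\le2H$.

Finally, $n\,v(\theta_n)=nG^2+q\theta_n^2$ and $nG^2\le H^2$. If $\theta_n=2G$, then $q\theta_n^2\le4\varphi G^2\le(\varphi+1)^2G^2\le H^2$. Otherwise,
\[
q\theta_n^2=\sigma_l^2\varphi_\star^{1-2/p}n^{2/p}\le\sigma_l^2(k^2)^{1-2/p}n^{2/p}\le S^2T^{2/p}\le H^2.
\]
The first inequality here is an equality for $p=2$ and follows from $\varphi_\star\ge k^2$ for $p<2$.
\end{proof}

\subsection{General Convex Case}

\begin{proof}[Proof of Theorem \ref{thm:cvx}]
Take $w_t=1$, so that $\gamma_t=D/H$. Lemma \ref{lem:par} with $n=T$ gives $L\ell\le2D$, $B\le2D$ and $V\le\sqrt2D$. By Lemma \ref{lem:tail}, $\sqrt{P_{T+1}}\le36D$ with probability at least $1-\delta$. The theorem follows because $F$ is convex, and so
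\begin{equation}\label{eq:outcvx}
F(\bar x^{\mathrm{cvx}}_{T+1})-F_\star\le\frac{H}{2DT}\,P_{T+1}.
\end{equation}
\end{proof}

\subsection{Strongly Convex Case}

\begin{proof}[Proof of Theorem \ref{thm:str}]
Take Liu's weights $w_t=t(t+4)(t+5)/30$. They are admissible, since $w_1=1$ and
\[
(1+\mu\eta_t)w_t=\frac{(t+4)(t+5)(t+6)}{30}\ge w_{t+1}.
\]
From $w_t\le t^3$ we get $\gamma_t\le6\sqrt t/\mu$. With $K=12H\sqrt T/\mu$, Lemma \ref{lem:par} with $n=t$ gives
\[
L\ell\le K,\qquad B\le\frac{12H}{\mu}\sum_{t=1}^T\frac1{\sqrt t}\le2K,\qquad V^2\le\frac{72H^2T}{\mu^2}\le K^2 .
\]
By Lemma \ref{lem:tail}, $\sqrt{P_{T+1}}\le D+28K$ with probability at least $1-\delta$. Moreover, $w_{T+1}\ge T^3/30$, and the numbers $2w_t\eta_t=\frac{2(t+4)(t+5)}{5\mu}$ sum to at least $\frac{2T^3}{15\mu}$. Convexity of $F$ therefore gives
\begin{equation}\label{eq:outstr}
F(\bar x^{\mathrm{str}}_{T+1})-F_\star+\mu\|x_{T+1}-x_\star\|^2\le\frac{30\mu}{T^3}\,P_{T+1}.
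\end{equation}
On the event above, the right side is $\cO\big(\frac{\mu D^2}{T^3}+\frac{H^2}{\mu T^2}\big)$, which is the stated rate.
\end{proof}

\subsection{In-Expectation Convergence}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Keep the weights of the two preceding proofs, and again write $K=12H\sqrt T/\mu$ when $\mu>0$. By \eqref{eq:outcvx} and \eqref{eq:outstr}, it suffices to show that $\E P_{T+1}$ is $\cO(D^2)$ for $\mu=0$ and $\cO(D^2+K^2)$ for $\mu>0$.

Let $p<2$. Changing $\ell$ from $0$ to $1$ leaves $\varphi_\star$, $\varphi$ and $\theta_n$ unchanged, and it at most doubles $S$ and $H$. Lemma \ref{lem:par} thus gives $\theta_n\le4H$, $n\,b(\theta_n)\le4H$ and $n\,v(\theta_n)\le8H^2$. As before, $L$, $B$ and $V$ are then $\cO(D)$ for $\mu=0$ and $\cO(K)$ for $\mu>0$. Lemma \ref{lem:tail} implies
\[
\Pr\big[\sqrt{P_{T+1}}>D+8B+9V+3Ls\big]\le3e^{-s}\qquad\text{for all }s\ge0.
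\]
Integrating this tail gives $\E P_{T+1}=\cO(D^2+B^2+V^2+L^2)$, as required.

Let $p=2$. Nothing is clipped, so $\E_{t-1}z_t=0$ and $\E_{t-1}\|z_t\|^2\le\sigma_l^2=S^2$. Taking expectations in \eqref{eq:descent} for $t=1,\dots,T$ in turn gives
\[
\E P_{T+1}\le D^2+2(S^2+4G^2)\sum_{t=1}^T\gamma_t^2\le D^2+10H^2\max_{t\in[T]}\gamma_t^2 .
\]
This suffices, because $H\gamma_t=D$ for $\mu=0$ and $H\gamma_t\le K$ for $\mu>0$.
\end{proof}

\section{Theoretical Analysis}\label{app:analysis}

It remains to prove \eqref{eq:descent} and Lemma \ref{lem:tail}. The former is deterministic and standard (compare \citealp{liu2026a}, Lemma 3, and \citealp{jiang2026}), and it places no condition on $\tau_t$.

\begin{proof}[Proof of \eqref{eq:descent}]
Let $\rho=\|x_{t+1}-x_t\|$. The point $x_{t+1}$ minimizes a $(\mu+1/\eta_t)$-strongly convex function over $\X$. Comparing with $x_\star$ gives
\[
r(x_{t+1})-r(x_\star)\le\langle g_t^{\mathrm c},x_\star-x_{t+1}\rangle
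+\frac{\|x_t-x_\star\|^2-(1+\mu\eta_t)\|x_{t+1}-x_\star\|^2-\rho^2}{2\eta_t}.
\]
Convexity of $f$ and Assumption \ref{a:lip} give
\[
f(x_{t+1})-f(x_\star)\le G\rho+\langle\nabla f(x_t),x_t-x_\star\rangle .
\]
The two inner products sum to at most $\langle x_\star-x_t,z_t\rangle+(\|z_t\|+G)\rho$, and
\[
(\|z_t\|+2G)\rho-\frac{\rho^2}{2\eta_t}\le\frac{\eta_t}2(\|z_t\|+2G)^2\le\eta_t\big(\|z_t\|^2+4G^2\big).
\]
Add the bounds for $r$ and $f$, multiply by $2w_t\eta_t$, and use $w_{t+1}\le(1+\mu\eta_t)w_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Take $c=\frac32L+3V$ in \eqref{eq:root}. Conditionally on $\xi_1,\dots,\xi_{t-1}$, apply Lemma \ref{lem:clip} with
\[
a=\nabla f(x_t),\qquad y=y_t,\qquad \tau=\tau_t,\qquad
\lambda=\frac{\gamma_t}{3L}\le\frac1{3\tau_t},\qquad \kappa=\frac{\gamma_t}{c}\le\frac2{3\tau_t}.
\]
This gives
\[
\E_{t-1}\exp\Big(\frac{R_{t+1}-R_t}{3L}\Big)\le\exp\Big(\frac{8\gamma_tb(\tau_t)+18\gamma_t^2v(\tau_t)/c}{3L}\Big).
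\]
The right side is deterministic and $18V^2/c\le6V$. By the tower property,
\[
\E\exp\Big(\frac{R_{T+1}-R_1}{3L}\Big)\le\exp\Big(\frac{8B+6V}{3L}\Big).
\]
Markov's inequality now shows that, with probability at least $1-\delta$,
\[
\sqrt{P_{T+1}}\le R_{T+1}\le R_1+8B+6V+3L\ln\tfrac1\delta .
\]
The lemma follows from $R_1\le D+c\le D+3V+3L\ln3$.
\end{proof}

\end{document}
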